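# ON THE ALMOST SURE RATE OF LATIN HYPERCUBE SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the mean of a Latin hypercube sample can converge almost surely when the dimension $d$ is fixed and the samples of different sizes may be coupled in any way. For integrands in $L^q$, $1<q\le2$, the best rate is $(\log n/n)^{1-1/q}$. One explicit coupling has an error of smaller order for every such integrand, and no coupling achieves a faster prescribed rate on all of $L^q$. In particular, under every coupling the law of the iterated logarithm fails for a generic continuous integrand. The optimal coupling draws exact Latin hypercube samples of all sizes up to $n$ from fewer than $2\cdot800^d\,n$ points. We also find the exact tail condition under which the Marcinkiewicz–Zygmund law can be retained, and show that Loh's moment condition for complete convergence is necessary.

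*AMS subject classifications.* Primary 60F15; secondary 62D05, 65C05.

*Key words and phrases.* Complete convergence, coupling, Latin hypercube sampling, law of the iterated logarithm, Sudakov minoration.

## 1. Introduction

Latin hypercube sampling, due to McKay, Beckman and Conover (1979), stratifies every input of a computer experiment at once. Write $[n]=\{1,\dots,n\}$, and call the intervals $[(a-1)/n,a/n)$, $a\in[n]$, the *$n$-strata*. Take the following, all independent:

1. uniformly distributed permutations $\pi_1,\dots,\pi_d$ of $[n]$;
2. uniform variables $U_{i,j}$ on $[0,1]$, for $i\in[n]$ and $j\in[d]$.

A *Latin hypercube sample* of size $n$ is an array $L_n=(X_{n,1},\dots,X_{n,n})$ of points of $[0,1]^d$ whose coordinates are jointly distributed as $X_{n,i}^j=(\pi_j(i)-U_{i,j})/n$. The integral $\mu=\int f$ is estimated by
$$\hat\mu_n=n^{-1}S_n(f),\qquad S_n(f)=\sum_{i=1}^n f(X_{n,i}).$$
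Stein (1987) proved that the asymptotic variance of $\hat\mu_n$ is at most that of simple random sampling. Owen (1992) and Loh (1996) proved central limit theorems.

Loh (1996, Theorem 3) also proved that $\hat\mu_n\to\mu$ almost surely for $f\in L^2$. That theorem does not say how samples of different sizes are related. It does not need to, since its proof sums probabilities over $n$. But $L_{n+1}$ is in general not an extension of $L_n$, so the relation has to be chosen. Let us call any joint law of $L_1,L_2,\dots$ a *scheme*.

This raises the question of how accurate $\hat\mu_n$ is, almost surely, under the best scheme. An independent sequence gives the error $O((\log\log n/n)^{1/2})$ for $f\in L^2$, by the law of the iterated logarithm. It gives $o(n^{1/q-1})$ for $f\in L^q$, $1<q<2$, by the Marcinkiewicz–Zygmund law. Stein's theorem suggests that some scheme should do as well.

Section 2 shows that none does. The optimal rate on $L^q$, $1<q\le2$, is $(\log n/n)^{1-1/q}$ (Theorem 1). For $q<2$, the Marcinkiewicz–Zygmund rate can be kept on a class defined by a tail bound exactly when that bound satisfies an extra logarithmic condition (Theorem 2). The lower bounds are proved in the same section.

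Section 3 constructs a scheme in which all samples of sizes between $N=2^k$ and $2N$ lie in the union of $800^d$ samples of size $N$ (Theorem 3). Section 4 shows that this scheme attains the optimal rates. Section 5 treats the worst scheme and gives a converse to Loh's Proposition 1 (Theorem 4). Technical lemmas are collected in the Appendix.

The closest earlier results that we know are the following. Hofstadler and Rudolf (2023), building on Owen and Rudolf (2021), obtained almost sure convergence on $L^q$, $q>1$, for medians of replicated samples and along sparse sequences of sizes. When $d=1$, $\hat\mu_n$ is a random Riemann sum, as studied by Kieffer and Stanojević (1982). Pruss (1996) showed that independent such sums converge almost surely exactly when $f\in L^2$.

Designs that reuse points include those of Qian (2009), where one size divides the other, and of Boschini et al. (2025), where the Latin property may be relaxed. A deterministic one-dimensional relative of Theorem 3 is the problem of Steinhaus. There is a sequence whose first $\gamma n+o(n)$ terms meet all the $n$-strata, for every $n$, if and only if $\gamma\ge1/\log2$ [Anholcer et al. (2021)].

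Below, $f$ is real and measurable, $\lambda$ is Lebesgue measure, and $\Delta_n(f)=S_n(f)-n\int f$. The letter $c$ stands for a positive constant depending at most on $d$ and $q$. Exceptional null sets may depend on $f$.

## 2. Optimal rates in the strong law

**THEOREM 1.** *Let $d\ge1$, $1<q\le2$ and $r_n=(\log n/n)^{1-1/q}$.*

(a) *There is a scheme, depending only on $d$, under which $\hat\mu_n-\mu=o(r_n)$ almost surely for every $f\in L^q$.*

(b) *Fix any scheme and any eventually nonincreasing sequence $a_n>0$ with $\liminf a_n/r_n=0$. Then*
$$\limsup_{n\to\infty}|\hat\mu_n-\mu|/a_n=\infty\quad\text{almost surely}\tag{1}$$
*for all $f$ in a dense $G_\delta$ subset of $L^q$. If $q=2$, the same is true with $C([0,1]^d)$ in place of $L^q$.*

**COROLLARY 1.** *For every scheme there is a continuous $f$ satisfying (1) with $a_n=(\log\log n/n)^{1/2}$. For every scheme and every $1<q<2$ there is an $f\in L^q$ satisfying (1) with $a_n=n^{1/q-1}$.*

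**REMARK.** Applying the corollary to the first coordinates of the samples, we may take the continuous $f$ to depend on $x_1$ alone. Then $n\operatorname{Var}(\hat\mu_n)\to0$, and yet the almost sure error is of larger order than for independent sampling.

**THEOREM 2.** *Let $1<q<2$, and let $\xi\ge0$ be a random variable with $E\xi^q<\infty$. Let $\mathcal F$ be the class of $f$ such that $\lambda(|f|>t)\le P(\xi>t)$ for all $t\ge0$. There is a scheme under which $n^{1-1/q}(\hat\mu_n-\mu)\to0$ almost surely for every $f\in\mathcal F$ if and only if*
$$t^q(\log t)^{q-1}P(\xi>t)\to0\qquad\text{as }t\to\infty.\tag{2}$$

**REMARK.** Condition (2) follows from $E\xi^q<\infty$ if $t^qP(\xi>t)$ is eventually nonincreasing. It fails if $\xi$ has atoms of mass $j^{-2}t_j^{-q}$ at the points $t_j=\exp(2^j)$.

The lower bounds hold because two samples of different sizes must differ in a fixed fraction of their points (Lemma 1). We turn this into large oscillations through Sudakov minoration, an idea used in ergodic theory by Bourgain (1988).

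The version we need is due to Talagrand (1993); see also Bednorz and Latała (2014). Let $w_1,\dots,w_N\in[-1,1]^M$ have pairwise Euclidean distances at least $a$, and let $\varepsilon$ be a vector of independent symmetric signs. Then, for an absolute constant $c_1>0$,
$$E\max_n\langle\varepsilon,w_n\rangle\ge c_1\min\{a(\log N)^{1/2},a^2\}.\tag{3}$$

**PROPOSITION 1.** *There are absolute constants $A,C,c_0,N_0>0$ with the following property. Fix a scheme, an integrable $f$, an integer $N\ge N_0$ and $\theta\in[A\log N/N,1]$. Then there is a continuous $g$ with $|g|\le1$, $\int g=0$ and $\lambda(g\ne0)\le2\theta$ such that*
$$P\Big\{\max_{N\le n<2N}|\Delta_n(f+g)|>c_0(\theta N\log N)^{1/2}\Big\}\ge1-\frac{C}{\log N}.$$

**PROOF.** Let $B_n$ be the set of first coordinates of $L_n$, and let $B=\bigcup_{N\le n<2N}B_n$. Choose an integer $M$ so large that, with probability at least $1-1/N$, distinct points of $B$ lie in distinct $M$-strata. Choose a continuous 1-periodic function $\phi$ with $|\phi|\le1$, $\phi(0)=0$ and $\int_0^1\phi=0$, such that $|\phi|=1$ outside a subset of $[0,1]$ of measure $N^{-3}$.

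Let $\delta_l$ be Bernoulli$(\theta)$ variables and $\varepsilon_l$ symmetric signs, $l\in[M]$, independent of one another and of the samples. Put
$$g(x)=\delta_l\varepsilon_l\phi(Mx_1)\qquad\text{when $x_1$ lies in the $l$th $M$-stratum.}$$
Then $\Delta_n(g)=\langle\varepsilon,w_n\rangle$, where $w_n$ is determined by $L_n$ and $\delta$.

By Lemma 1, outside an event of probability $O(1/N)$, three things hold:

- distinct points of $B$ lie in distinct $M$-strata;
- $|\phi(Mx)|=1$ for all $x\in B$;
- $|B_n\setminus B_m|\ge N/192$ whenever $N\le m<n<2N$.

Condition on such samples. Then $w_n\in\{0,\pm1\}^M$, the variable $\|w_n\|^2$ is binomial$(n,\theta)$, and $\|w_n-w_m\|^2$ is at least a binomial$(\lceil N/192\rceil,\theta)$ variable. Take $A=4608$. By Chernoff's bounds, outside a further event of probability $O(1/N)$,
$$\|w_n\|^2\le4\theta N,\qquad\|w_n-w_m\|^2\ge\theta N/384\ge12\log N\qquad(m\ne n).$$

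Now condition on such a $\delta$ as well, and let $Z=\max_n|\Delta_n(f)+\langle\varepsilon,w_n\rangle|$. Since $\varepsilon$ and $-\varepsilon$ have the same law, the triangle inequality and (3) give
$$EZ\ge E\max_n|\langle\varepsilon,w_n\rangle|\ge c_1(\theta N\log N/384)^{1/2}.$$
Resampling $\varepsilon_l$ as $\varepsilon_l'$ lowers $Z$ by at most $|\varepsilon_l-\varepsilon_l'|\,|w_{n^*,l}|$, where $n^*$ attains the maximum. So the Efron–Stein inequality gives $\operatorname{Var}Z\le2\max_n\|w_n\|^2\le8\theta N$. Hence $P(Z\le EZ/2)=O(1/\log N)$.

This proves the probability bound on average over $(\delta,\varepsilon)$. The event $\sum_l\delta_l\le2\theta M$ has probability at least $1/2$. Therefore some value of $(\delta,\varepsilon)$ in that event satisfies the bound, with the constant doubled. □

**PROOF OF THEOREM 1(b).** We use a category argument of the kind given by del Junco and Rosenblatt (1979). In $L^q$, or in $C([0,1]^d)$, let
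$$\mathcal G_j=\Big\{f:\ P\Big(\sup_{n\ge j}\frac{|\Delta_n(f)|}{na_n}>j\Big)>1-\frac1j\Big\}.$$
Every $f\in\bigcap_j\mathcal G_j$ satisfies (1). Each $\mathcal G_j$ is open, because $E|\Delta_n(f)|\le2n\|f\|_1$ and membership is already witnessed by finitely many $n$. By Baire's theorem it remains to prove density.

Fix $f$ and $\eta>0$, and take $N$ large with $a_N/r_N$ small. In $L^q$, put $\theta=A\log N/N$ and $h=\eta(2\theta)^{-1/q}$. In $C([0,1]^d)$, where $q=2$, put $\theta=1$ and $h=\eta$. Apply Proposition 1 to $f/h$. In both cases $hg$ has norm at most $\eta$, and with probability at least $1-C/\log N$,
$$\max_{N\le n<2N}|\Delta_n(f+hg)|/n\ge c\eta r_N.$$
Since $a_n\le a_N$ in this range, $f+hg\in\mathcal G_j$ for a suitable $N$. □

**PROOF OF NECESSITY IN THEOREM 2.** Suppose that (2) fails. Then $t^q(\log t)^{q-1}P(\xi>t)$ is bounded away from zero on an unbounded set $T$. Put
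$$N(t)=\lceil(Kt\log t)^q\rceil,\qquad\theta(t)=\frac{A\log N(t)}{N(t)}\sim\frac{Aq}{K^q}\,t^{-q}(\log t)^{1-q}.$$
Fix $K$ so that $4\theta(t)\le P(\xi>t)$ for all large $t\in T$. Choose large $t_j\in T$, with $N_j=N(t_j)$ and $\theta_j=\theta(t_j)$, such that
$$t_{j+1}\ge2t_j,\qquad\theta_{j+1}\le\min(\theta_j/2,N_j^{-3}).$$

Fix any scheme. Let $f_0=0$ and $f_j=f_{j-1}+t_jg_j/2$, where $g_j$ is given by Proposition 1 for $2f_{j-1}/t_j$, $N_j$ and $\theta_j$. Then $f_j$ converges almost everywhere and in $L^1$ to some $f$ with $\int f=0$.

Put $t_0=0$. For $t_{j-1}\le t<t_j$ we have $|f_{j-1}|\le t$, so
$$\lambda(|f|>t)\le\sum_{i\ge j}2\theta_i\le4\theta_j\le P(\xi>t).$$
Thus $f\in\mathcal F$.

With probability at least $1-8/N_j$, the functions $f$ and $f_j$ agree at every point of the samples with sizes in $[N_j,2N_j)$. So, with probability tending to one,
$$\max_{N_j\le n<2N_j}|\Delta_n(f)|\ge\tfrac12c_0A^{1/2}t_j\log N_j.$$
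The right side is asymptotic to a positive multiple of $N_j^{1/q}$. Hence $\limsup n^{-1/q}|\Delta_n(f)|>0$ almost surely. □

## 3. Samples of all sizes from few points

**THEOREM 3.** *For each $d$ there is a scheme with the following property. For every $N=2^k$ there are $800^d$ Latin hypercube samples of size $N$, on the same probability space, whose union contains $L_n$ for all $N\le n<2N$. In particular, $L_1,\dots,L_n$ together contain fewer than $2\cdot800^d\,n$ distinct points.*

The covering samples are dependent, but each of them, like each $L_n$, has exactly the Latin hypercube law. We have not tried to optimize the constant, which is too large for practical use.

**PROOF.** Different values of $k$ and different coordinates will be independent. So fix $N=2^k$ and consider one coordinate. Call the $N$-strata *cells* and the elements of $[2N]$ *positions*. For $i\in[2N]$, let $\bar i\in[N]$ be congruent to $i$ modulo $N$.

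We use four mutually independent ingredients, in which $n$ ranges over $[N,2N)$.

(i) Lemma 2 gives deterministic bijections $\psi_n$ from $[n]$ onto the $n$-strata. It also gives a bipartite graph $G$ between positions and cells, of maximum degree at most 10, such that every cell meeting $\psi_n(p)$ is adjacent to $p$.

(ii) Lemma 3 gives uniform permutations $\sigma_n$ of $[n]$ and five random maps $\rho$. Each $\rho$ is a uniform bijection from $[N]$ onto $[N]$ or onto $N+[N]$, and $\sigma_n(i)$ always equals one of the five values $\rho(\bar i)$.

(iii) Lemma 4 gives eight candidates $\zeta_{C,1},\dots,\zeta_{C,8}$ for each cell $C$. Each is uniform on $C$, and candidates of different cells are independent. For every $n$ it also selects independent uniform points, one in each $n$-stratum, all of them candidates.

(iv) Divide $[2N]$ into consecutive runs of length $\ell=2^{\lfloor k/2\rfloor}$, and let $\kappa$ permute the runs' elements uniformly and independently within each run. Let $\kappa_n$ agree with $\kappa$ on the runs contained in $[n]$ and fix the rest of $[n]$. This ingredient is needed only for Proposition 3 below.

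Define $X_{n,i}$ to be the point selected in the stratum $\psi_n(\kappa_n\sigma_n(i))$. The permutation $\kappa_n\sigma_n$ is uniform and independent of the selected points. So $(X_{n,i})_{i\le n}$ is a one-dimensional Latin hypercube sample.

Let $\tau$ be one of the ten maps $\rho$, $\kappa\rho$. It is a uniform bijection onto a set $R$ equal to $[N]$ or $N+[N]$. By König's edge-colouring theorem, the edges of $G$ between $R$ and the cells are covered by ten matchings. Extend each matching to a bijection $\chi$ from $R$ onto the cells. For each of the $10\cdot10\cdot8$ choices of $(\tau,\chi,s)$, the vector
$$Y_i=\zeta_{\chi(\tau(i)),s},\qquad i\in[N],$$
is a one-dimensional Latin hypercube sample of size $N$.

Given $n$ and $i$, we have $\kappa_n\sigma_n(i)=\tau(\bar i)$ for some $\tau$, and $X_{n,i}$ is a candidate of a cell adjacent to this position. Hence $X_{n,i}=Y_{\bar i}$ for one of the 800 vectors.

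In dimension $d$, choose one of the 800 vectors in each coordinate. This yields $800^d$ Latin hypercube samples of size $N$, and every point $X_{n,i}$ is the $\bar i$th point of one of them. Summing over $2^k\le n$ gives the last assertion. □

## 4. Attaining the optimal rates

In this section the scheme is the one just constructed, $N=2^k$, and maxima over $n$ are taken over $N\le n<2N$. The large values of $f$ are controlled by comparison with samples of size $N$, as in Etemadi's (1981) proof of the strong law.

**PROPOSITION 2.** *Let $f$ be integrable, $b_k>0$ and $t_k=kb_k$. Suppose that*
$$N\int\min\{|f|/b_k,\ f^2/b_k^2\}\le k\quad\text{for all large }k,\tag{4}$$
$$\sum_kN\int_{|f|>b_k}\min\{1,\ f^2/t_k^2\}<\infty.\tag{5}$$
*Then $\limsup_kt_k^{-1}\max_n|\Delta_n(f)|\le2\cdot800^d+10$ almost surely.*

**PROOF.** Let $f'=fI\{|f|\le b_k\}$. By (4) and Lemma 5 with $s=\pm1/(4b_k)$,
$$P\Big(\max_n|\Delta_n(f')|>8t_k\Big)\le2^{k+1}e^{k/4-2k},$$
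which is summable in $k$.

Let $f''=|f|I\{b_k<|f|\le t_k\}$, so that $N\int f''\le t_k$ by (4). Consider one of the covering samples. It meets $\{|f|>t_k\}$ with probability at most $N\lambda(|f|>t_k)$. By Lemma 5 and Chebyshev's inequality, its sum of $f''$ exceeds $2t_k$ with probability at most $4N\|f''\|_2^2/t_k^2$. Both bounds are summable by (5).

Hence, almost surely for all large $k$, Theorem 3 gives $\max_nS_n(|f-f'|)\le2\cdot800^dt_k$. Finally $n\int|f-f'|\le2t_k$ by (4). □

**PROPOSITION 3.** *If $B=J_1\times\cdots\times J_d$, where the $J_j$ are dyadic intervals of length $2^{-l}$, then $\Delta_n(I_B)=o((n\log n)^{1/2})$ almost surely.*

**PROOF.** Superscripts indicate coordinates, and $v_p$ is the van der Corput sequence described before Lemma 2. Put
$$\eta_p^j=I\{v_{\kappa^j(p)}\in J_j\},\qquad V_{n,i}=\prod_{j=1}^d\eta^j_{\sigma_n^j(i)}.$$
By (iv) and Lemma 2(b), $I\{X_{n,i}^j\in J_j\}=\eta^j_{\sigma^j_n(i)}$ for all but at most $\ell+3\cdot2^l$ values of $i$. Therefore
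$$S_n(I_B)=\sum_{i\le n}V_{n,i}+O(N^{1/2}).$$

Take $k$ so large that $\ell\ge2^l$. In each run, the $\eta_p^j$ form a random arrangement of zeros and ones in which the proportion of ones is $2^{-l}$. Permutation distributions are negatively associated. This property is preserved by independent unions and by taking increasing functions of disjoint sets of variables [Joag-Dev and Proschan (1983)].

Thus, given all the $\sigma$'s and for fixed $n$, the $V_{n,i}$ are negatively associated indicators with mean $\mu=2^{-ld}$. Hoeffding's bound applies, and for any $D\subset[n]$ determined by the $\sigma$'s,
$$P\Big\{\Big|\sum_{i\in D}(V_{n,i}-\mu)\Big|>(u|D|)^{1/2}\Big\}\le2e^{-2u}.\tag{6}$$

Fix $0<\epsilon<1$. Choose at most $1+1/\epsilon$ grid points in $[N,2N)$ so that every $n$ has a grid point $n_0$ with $0\le n-n_0\le\epsilon N$. Let $D$ consist of those $i\le n$ for which $i>n_0$, or $\sigma_n^j(i)\ne\sigma_{n_0}^j(i)$ for some $j$. By Lemma 3(b), almost surely for large $k$, we have $|D|\le13d\epsilon N$ for every $n$. Also
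$$\sum_{i\le n}(V_{n,i}-\mu)=\sum_{i\le n_0}(V_{n_0,i}-\mu)+\sum_{i\in D}(V_{n,i}-\mu)-\sum_{i\in D\cap[n_0]}(V_{n_0,i}-\mu).$$
Apply (6) with $u=\log k$ to the first sum on the right, and with $u=\log N$ to the other two. The failure probabilities, added over all grid points and all $n$, are summable in $k$. So almost surely
$$\limsup_k(N\log N)^{-1/2}\max_n|\Delta_n(I_B)|\le2(13d\epsilon)^{1/2}.$$
Let $\epsilon\to0$ along a sequence. □

**PROOF OF THEOREM 1(a).** Suppose first that $\|f\|_q\le1$, and take $b_k=(N/k)^{1/q}$. Then $t_k$ is a constant multiple of $Nr_N$. Condition (4) holds because $\min(u,u^2)\le u^q$.

If $q<2$, then (5) follows from $t_k\ge2^{k/q}$ and
$$\sum_{k\ge1}2^k\min\{1,\ y^22^{-2k/q}\}\le cy^q,\qquad y\ge0.\tag{7}$$

If $q=2$, fix a value $y$ of $|f|$, and let $k_0$ be the least $k\ge1$ with $2^k>y^2$. The terms with $k<k_0$ contribute at most $2y^2$ to the summed integrand in (5). A term with $k\ge k_0$ is at most $y^2/k$. It vanishes unless $2^k<ky^2$, which forces $k\le2k_0+1$. These terms contribute at most $3y^2$, so (5) holds again.

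By Proposition 2 and homogeneity, every $f\in L^q$ satisfies
$$\limsup_n|\hat\mu_n-\mu|/r_n\le c\|f\|_q\quad\text{almost surely.}$$
By Proposition 3 the left side is zero for dyadic step functions. These are dense in $L^q$, so it is zero for every $f\in L^q$. □

**PROOF OF SUFFICIENCY IN THEOREM 2.** Let $f\in\mathcal F$ and $\epsilon>0$, and take $b_k=\epsilon N^{1/q}/k$. Then (5) follows from (7). Since $1<q<2$, integrating the tail bound (2) gives
$$\int\min\{|f|/b,\ f^2/b^2\}=o\big(b^{-q}(\log b)^{1-q}\big)\qquad\text{as }b\to\infty.$$
Thus the left side of (4) is $o(k)$. Proposition 2 yields $\limsup n^{-1/q}|\Delta_n(f)|\le c\epsilon$ almost surely, and $\epsilon$ is arbitrary. □

## 5. Independent samples

Let $s>1/2$ and $sq>1$, and assume that $\int f=0$ if $s\le1$. Proposition 1 of Loh (1996) states that $\int|f|^q<\infty$ then implies
$$\sum_nn^{sq-2}P\big(|S_n(f)|>Kn^s\big)<\infty\tag{8}$$
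for every $K>0$. Stratification can cancel large values of $f$, so the converse is not immediate. For $d=1$, see Pruss (1996).

**THEOREM 4.** *Let $s>0$ and $sq\ge1$. If (8) holds for some $K>0$, then $\int|f|^q<\infty$.*

**COROLLARY 2.** *Let $1\le q<2$ and let $f$ be integrable. The following are equivalent:*

(i) *$n^{1-1/q}(\hat\mu_n-\mu)\to0$ almost surely under every scheme;*

(ii) *the same holds when $L_1,L_2,\dots$ are independent;*

(iii) *$f\in L^{2q}$.*

The corollary follows from the two Borel–Cantelli lemmas, on applying Loh's proposition and Theorem 4 to $f-\mu$ with $s=1/q$ and moment order $2q$.

**PROOF OF THEOREM 4.** Put $t_k=K2^{s(k+1)}$. By (8) we can choose $n_k\in[2^k,2^{k+1})$ such that $\delta_k=P(|S_{n_k}(f)|>t_k)$ satisfies
$$\sum_k2^{k(sq-1)}\delta_k<\infty.$$
In particular $\delta_k\to0$. For large $k$, apply Lemma 6 with $n=n_k$ and $t=t_k$. Let $M_k$ be the largest value of $\sup_Q|g|$ over the $d+1$ pairs $(Q,g)$ obtained. Then
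$$\lambda(|f|>M_k+2t_k)\le c\delta_k2^{-k}.\tag{9}$$
We claim that $M_{k+1}\le M_k+8dt_{k+1}$ for large $k$.

Let $M_{k+1}$ be attained by the pair $(Q',g')$ on a product $D'\subset Q'$ of $n_{k+1}$-strata. Each side of $D'$ meets at most two $n_k$-strata. So there is a product $D$ of $n_k$-strata such that all sides of $D\cap D'$ have length at least $1/(2n_{k+1})$. Take a pair $(Q,g)$ of level $k$ with $D\subset Q$, and put $h=g'-g$.

The product set $Q\cap Q'$ has measure at least $1/2$. On it, $|h|\le4t_{k+1}$ outside a set of measure $o(2^{-k})$. Take independent uniform points $x\in D\cap D'$ and $y\in Q\cap Q'$, and let $y^{(j)}$ be $y$ with its $j$th coordinate replaced by $x_j$. The points $y,y^{(1)},\dots,y^{(d)}$ lie in $Q\cap Q'$ and have densities at most $4n_{k+1}$. With positive probability they all avoid the exceptional set. Since $h$ is additive, we then have
$$|h(x)|=\Big|\sum_jh(y^{(j)})-(d-1)h(y)\Big|\le8dt_{k+1}.$$
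This proves the claim.

It follows that $M_k=O(2^{sk})$. By (9), $\sum_k2^{ksq}\lambda(|f|>K'2^{sk})<\infty$ for some $K'$, which is equivalent to $\int|f|^q<\infty$. □

## APPENDIX

**LEMMA 1.** *Under any scheme, the sets of first coordinates satisfy*
$$P(|B_n\setminus B_m|<n/192)\le e^{-n/768}\qquad\text{for all }m<n.$$

**PROOF.** As $a$ runs over $0,\dots,n-1$, the fractional part of $am/n$ is equidistributed over the multiples of $1/u$ in $[0,1)$, where $u=n/\gcd(m,n)\ge2$. At least $\lfloor u/2\rfloor\ge u/3$ of these multiples lie in $[1/4,3/4]$. So there are at least $n/6$ values of $a$, all of one parity, for which the open interval with centre $a/n$ and radius $1/(4n)$ lies in a single $m$-stratum.

Each such interval contains two points of $B_n$ with probability $1/16$. These events are independent, because they involve disjoint pairs of $n$-strata. When one occurs, at least one of the two points is not in $B_m$. Chernoff's bound completes the proof. □

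In Lemmas 2–4, $N=2^k$ and $N\le n<2N$. Let $v_1=0$, $v_2=1/2$, $v_3=1/4$, $v_4=3/4,\dots$ be the van der Corput sequence, in which $v_p$ is obtained by reflecting the binary digits of $p-1$. Any $2^l$ consecutive terms include exactly one point of each dyadic interval of length $2^{-l}$. The first $N$ terms are the left endpoints of the cells, and the next $N$ terms are their midpoints.

**LEMMA 2.** *There are bijections $\psi_n$ from $[n]$ onto the $n$-strata, and a bipartite graph $G$ between $[2N]$ and the cells, such that:*

(a) *$G$ does not depend on $n$, has maximum degree at most 10, and joins $p$ to every cell that meets $\psi_n(p)$;*

(b) *for each $l$ and all but at most $3\cdot2^l$ values of $p\in[n]$, the point $v_p$ and the stratum $\psi_n(p)$ lie in the same dyadic interval of length $2^{-l}$.*

**PROOF.** Form the binary tree of dyadic intervals of length at least $1/N$, and identify each interval with its midpoint. The internal nodes are the multiples of $1/N$ in $(0,1)$, and the leaves are the midpoints of the cells. Add $0$ as an isolated node.

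An $n$-stratum contains at most one multiple of $1/N$. If it contains one, call that point its *anchor*. Otherwise it lies inside a cell and contains the midpoint of that cell, which we take as its anchor. Let $\mathcal A$ be the set of anchors and $\mathcal V=\{v_1,\dots,v_n\}$. Both sets contain $0$ and every internal node.

For an interval $J=[u,w)$ of the tree, $|\mathcal A\cap J|=\lfloor nw\rfloor-\lfloor nu\rfloor$. This number and $|\mathcal V\cap J|$ both equal the floor or the ceiling of $n(w-u)$. Hence
$$e(J)=|\mathcal V\cap J|-|\mathcal A\cap J|\in\{-1,0,1\}.$$
Draw an arrow from $J$ to its parent if $e(J)=1$, and from the parent to $J$ if $e(J)=-1$.

The function $e$ is additive and vanishes at the root. So each internal node has as many incoming as outgoing arrows. Having degree at most three, it has at most one of each. A leaf has an outgoing arrow exactly when it is in $\mathcal V\setminus\mathcal A$, and an incoming arrow exactly when it is in $\mathcal A\setminus\mathcal V$.

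Moving each point of $\mathcal V$ along its outgoing arrow, if it has one, is therefore a bijection onto $\mathcal A$. Let $\psi_n(p)$ be the stratum whose anchor is the image of $v_p$.

Join $p$ to a cell if the closure of that cell contains $v_p$ or a tree neighbour of $v_p$. A position has degree at most $4\cdot2$. The closure of a cell contains one leaf and at most two other nodes, so a cell has degree at most $2+4+4$. A stratum meets only cells whose closures contain its anchor. This proves (a).

For (b), discard the at most $2^{l+1}$ nodes that are $0$ or represent intervals of length at least $2^{-l}$. Every other node moves within its dyadic interval of length $2^{-l}$. At most $2^l$ strata meet two such intervals. □

**LEMMA 3.** *There are uniform permutations $\sigma_n$ of $[n]$, on one probability space, such that:*

(a) *$\sigma_n(i)$ always equals $\rho(\bar i)$ for one of five random maps $\rho$ not depending on $n$, each a uniform bijection from $[N]$ onto $[N]$ or onto $N+[N]$;*

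(b) *with probability at least $1-2N\exp(-2N^{1/3})$, for all $N\le n<n'<2N$,*
$$|\{i\le n:\sigma_n(i)\ne\sigma_{n'}(i)\}|\le11(n'-n)+4N^{2/3}.$$

**PROOF.** Take independent uniform permutations $\alpha,\beta,\gamma$ of $[N]$ and an independent uniform ordering of $[N]$. Put $m=n-N$ and $W_n=\beta([m])\cap[m]$.

The variable $|W_n|$ counts the elements of $[m]$ in a uniform $m$-subset of $[N]$. It stochastically dominates the corresponding count for a uniform $m$-subset of $[n]$. Indeed, in any ordering of $[n]$, an element of $[m]$ that is among the first $m$ elements of $[n]$ is also among the first $m$ elements of $[N]$. So, from $|W_n|$ and independent randomization, we can generate $H_n\le|W_n|$ having the law of the second count.

Let $\Gamma_n$ consist of the first $H_n$ elements of $W_n$ in the random ordering. For $i\in[m]$ define
$$\sigma_n(N+i)=\begin{cases}N+\beta(i),&\beta(i)\in\Gamma_n,\\ \gamma\beta(i),&\beta(i)\notin\Gamma_n.\end{cases}$$
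For $i\in[N]$ define
$$\sigma_n(i)=\begin{cases}\gamma\alpha(i),&\alpha(i)\in\Gamma_n,\\ N+\alpha(i),&\alpha(i)\in[m]\setminus\Gamma_n,\\ \gamma\beta\alpha(i),&\alpha(i)>m.\end{cases}$$
This is a permutation of $[n]$, and the five displayed maps give (a).

To check uniformity, consider the partial matching $\{(i,\beta(i)):\beta(i)\in\Gamma_n\}$ of $[m]$ with itself. Its law is invariant under relabelling either copy of $[m]$, and its size is $H_n$. Thus it has the same law as $\{(i,i'):\sigma(N+i)=N+i'\}$ for a uniform permutation $\sigma$ of $[n]$. Given $\beta$ and $\Gamma_n$, the permutation $\gamma$ sends the other elements of $N+[m]$ into $[N]$ by a uniform injection. Given everything but $\alpha$, the restriction of $\sigma_n$ to $[N]$ is a uniform bijection onto the remaining positions. So $\sigma_n$ is uniform.

For (b), the set in question has at most $n'-n+2|\Gamma_n\triangle\Gamma_{n'}|$ elements. Since $W_n\subset W_{n'}$ and $|W_{n'}\setminus W_n|\le2(n'-n)$,
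$$|\Gamma_n\triangle\Gamma_{n'}|\le|H_{n'}-H_n|+4(n'-n).$$
The mean $EH_n=m^2/n$ is 1-Lipschitz in $n$. By Hoeffding's inequality for sampling without replacement, $|H_n-EH_n|\le N^{2/3}$ for all $n$ with the stated probability. □

**LEMMA 4.** *Candidates and selected points with the properties in (iii) of Section 3 exist.*

**PROOF.** Divide $[0,1)$ into *quarters*, that is, $4N$-strata. In each quarter place two uniform points, labelled even and odd, all independent. List the eight points of each cell in an independent uniformly random order. These are the candidates.

In the $a$th $n$-stratum $J$, use only points labelled with the parity of $a$. The stratum contains at least one whole quarter and cuts at most two others. If the point of a cut quarter lies in $J$, select it with probability $n/(4N)<1/2$. Share the remaining probability equally among the points of the whole quarters. Use fresh randomization for each stratum.

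The selected point has density $4N\cdot n/(4N)=n$ on the parts of cut quarters inside $J$. Its density is constant on the whole quarters, since the selection probabilities do not depend on their points. So it is uniform on $J$. Two $n$-strata of equal parity meet no common quarter, which gives independence. □

**LEMMA 5.** *If $|h|\le b$ and $|s|\le1/(4b)$, then $Ee^{s\Delta_n(h)}\le\exp(2ns^2\|h\|_2^2)$. In particular, $\operatorname{Var}S_n(h)\le4n\|h\|_2^2$.*

**PROOF.** Carlen, Lieb and Loss (2006) proved that, for a uniform permutation $\pi$ of $[n]$ and nonnegative functions $u_i$ on $[n]$,
$$E\prod_iu_i(\pi(i))\le\prod_i\Big(n^{-1}\sum_au_i(a)^2\Big)^{1/2}.$$
Let $g\ge0$. Condition on all coordinates of the sample except the first, and let $u_i(a)$ be the average of $g(\cdot,X_{n,i}^2,\dots,X_{n,i}^d)$ over the $a$th stratum. Together with Jensen's inequality, this shows that $E\prod_ig(X_{n,i})$ does not decrease when $g$ is replaced by $(\int g^2\,dx_1)^{1/2}$. Repeating the step in each coordinate gives
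$$E\prod_ig(X_{n,i})\le\|g\|_2^n.$$
Take $g=\exp\{s(h-\int h)\}$ and use $e^x\le1+x+x^2$ for $|x|\le1$. The variance bound follows on letting $s\to0$. □

**LEMMA 6.** *Let $n$ be sufficiently large in terms of $d$, let $t>0$, and suppose that $\delta=P(|S_n(f)|>t)\le1/16$. Then there are $d+1$ pairs $(Q,g)$ such that:*

(a) *each $Q$ is the product set obtained by omitting $d$ of the $n$-strata in each coordinate, and every product of $n$-strata lies in some $Q$;*

(b) *$g(x)=\sum_jg_j(x_j)$, where each $g_j$ is constant on $n$-strata;*

(c) *$\lambda(Q\cap\{|f-g|>2t\})\le c\delta/n$.*

**PROOF.** Form $r=\lfloor n/(d+1)\rfloor$ disjoint groups of $d+1$ sample points. Modify a group $z^0,\dots,z^d$ by exchanging, for each $j$, the strata of $z^0$ and $z^j$ in coordinate $j$, and then redrawing all the variables $U$ of the group. Let $D_l$ be the sum of $f$ over group $l$ before the modification minus the sum after it.

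Interchanging any group with its modification preserves the joint law. So $(D_1,\dots,D_r)$ is invariant under changes of signs. Modifying all the groups produces another Latin hypercube sample. By Lévy's inequality,
$$P\Big(\max_l|D_l|>2t\Big)\le2P\Big(\Big|\sum_lD_l\Big|>2t\Big)\le4\delta.$$

Put $p=P(|D_1|>2t)$. For large $n$, the joint law of two groups has density at most 2 with respect to the product of their laws. By the second moment method, the left side above is at least $rp/(1+2rp)$. Hence $rp\le8\delta$.

In the first group write $x=z^0$, and let $\omega$ consist of $z^1,\dots,z^d$ and the redrawn variables. Given $\omega$, the point $x$ is uniform on the set $Q_\omega$ of points that share no stratum with $z^1,\dots,z^d$. After the modification, $z^0$ is determined by $\omega$, and $z^j$ depends on $x$ only through the stratum of $x_j$. Thus $D_1=f(x)-g_\omega(x)$, with $g_\omega$ as in (b).

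By Markov's inequality, with probability at least $1/2$ over $\omega$,
$$\lambda(Q_\omega\cap\{|f-g_\omega|>2t\})\le2p.$$
A random $\omega$ omits a given stratum of a given coordinate with probability $d/n$. For large $n$ we can therefore choose successively $d+1$ such values of $\omega$, no two of which omit the same stratum in the same coordinate. For any product of strata, each of the $d$ coordinates rules out at most one of them. This gives (a). □
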